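# A Trichotomy for Consistent Query Answering over Preferred Subset Repairs of Data-Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph database violates its integrity constraints, a preference criterion determines which of its repairs are used to answer queries. For data-graphs with GXPath constraints, Pardal et al. (2024) gave tight bounds for consistent query answering (CQA) under six criteria. Their multiset criterion depends on a partial order of the labels, and their lower bound concerns one particular order. We classify all orders, assuming that each instance lists the order among its own labels. CQA is $\Delta_2^p[\log n]$-complete if the order is finite, $\Delta_2^p$-complete if it is an infinite chain up to finitely many labels, and $\Pi_2^p$-complete otherwise. These lower bounds, and those for the other five criteria, hold for a single constraint, which says that any two nodes are joined by a walk of length two. We also determine the data complexity of all six criteria on data-graphs of bounded treewidth. There, if constraints and queries do not compare data values with each other, CQA is polynomial except for multiset orders of the third kind, where it is $\Pi_2^p$-complete already on trees.

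## 1 Introduction

Graph databases are often assembled from sources of uneven reliability, and the result may violate the constraints it is meant to satisfy. *Consistent query answering* (Arenas, Bertossi, and Chomicki 1999) handles this by returning only the answers that hold in every repair. If some facts are more trustworthy than others, one considers only the preferred repairs. It then matters how the cost of reasoning depends on the preference chosen.

Barceló and Fontaine (2017) studied CQA for graph databases under regular path constraints. Abriola et al. (2023a) introduced repairs of *data-graphs*, whose nodes carry data values, under constraints in the language GXPath (Libkin, Martens, and Vrgoč 2016). Abriola et al. (2023b) added preferences based on weights and multisets.

The closest work to ours is that of Pardal et al. (2024). They proved that CQA under GXPath constraints is $\Delta_2^p[\log n]$-complete for cardinality, $\Delta_2^p$-complete for weights and prioritized cardinality, and $\Pi_2^p$-complete for inclusion, prioritized inclusion and multisets. Their reductions use three or four constraints and at least five edge labels, and produce graphs in which every two nodes are adjacent. For multisets they use the order in which all labels are incomparable. They ask for further tractable cases, and mention treewidth among the graph parameters worth exploring.

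We strengthen their classification in three ways.

1. **Every order.** We prove a trichotomy for the multiset criterion that covers every partial order of the labels. Instances list the order among the labels they use. With a fixed encoding of labels instead, the same bounds hold under an effectiveness condition (Section 2.2).
2. **One constraint.** On unrestricted data-graphs, all the lower bounds hold with one edge label $a$, the single constraint $a\cdot a$, and a query asking whether a given node survives.
3. **Sparse graphs.** We determine the data complexity of every criterion on data-graphs of bounded treewidth, with and without data comparisons. This separates criteria that have the same complexity in general. Without comparisons, prioritized inclusion becomes polynomial for any number of levels, whereas every $\Pi_2^p$-hard case of the trichotomy stays $\Pi_2^p$-hard.

Related classifications are known for ontologies (Bienvenu, Bourgaux, and Goasdoué 2014; Lukasiewicz, Malizia, and Molinaro 2023) and for SHACL (Ahmetaj, Merkl, and Pichler 2024). Subgraphs satisfying $a\cdot a$ are directed relatives of 2-clubs, whose maximality is hard to test (Mahdavi Pajouh and Balasundaram 2012). Treewidth has been applied to circumscription (Gottlob, Pichler, and Wei 2010), and to relational CQA with anti-monotone constraints and no preferences (Hankala et al. 2024). Our polynomial bounds for inclusion, cardinality, prioritized cardinality and weights are routine uses of the same machinery. Prioritized inclusion needs a further argument, since the priority levels are unrelated to the tree decomposition.

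Section 2 fixes the setting, and Section 3 proves the facts about preferences that we need. Section 4 states and proves the classification, with one construction placed in the Appendix. Section 5 discusses open questions.

## 2 Preliminaries

Fix a finite non-empty set $\Sigma_e$ of edge labels and a disjoint, countable, non-empty set $\Sigma_n$ of data values. The elements of $A=\Sigma_e\cup\Sigma_n$ are called *labels*. A *data-graph* $G$ consists of a finite set $V$ of nodes, a set $E\subseteq V\times\Sigma_e\times V$ of edges, and a map $D:V\to\Sigma_n$. Its *facts* are its nodes and edges, and $|G|$ is their number. We write $H\subseteq G$ if $H$ is a data-graph obtained from $G$ by deleting facts. Treewidth, planarity and being a tree refer to the underlying simple undirected graph, so loops are ignored.

The path and node expressions of GXPath are

$$\alpha::=\varepsilon\mid \_\mid a\mid a^-\mid[\varphi]\mid\alpha\cdot\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha^*\mid\overline\alpha\mid\alpha^{n,m},$$

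$$\varphi::=\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid c^=\mid c^{\neq}\mid\langle\alpha\rangle\mid\langle\alpha=\alpha\rangle\mid\langle\alpha\neq\alpha\rangle,$$

where $a\in\Sigma_e$ and $c\in\Sigma_n$.

A path expression denotes a binary relation $[\![\alpha]\!]_G$ on $V$. The first four productions denote the identity, all edges, the $a$-edges and their inverses. The test $[\varphi]$ is the identity on the nodes satisfying $\varphi$. The remaining operators are composition, union, intersection, reflexive transitive closure, complement and bounded iteration. We abbreviate $\alpha\cdot\alpha^*$ by $\alpha^+$.

A node satisfies $c^=$ (resp. $c^{\neq}$) if its value is (resp. is not) the *constant* $c$. It satisfies $\langle\alpha\rangle$ if it has an $\alpha$-successor. It satisfies $\langle\alpha=\beta\rangle$ (resp. $\langle\alpha\neq\beta\rangle$) if it has an $\alpha$-successor and a $\beta$-successor with equal (resp. different) values.

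An expression is *comparison-free* if it avoids the last two productions, and *positive* if it avoids $\neg$ and complement. Positive expressions remain true when facts are added.

**Definition 1 (Consistency).** Let $R$ be a finite set of expressions. A data-graph $G$ is *consistent*, written $G\models R$, if every node expression in $R$ holds at all nodes and every path expression in $R$ holds at all ordered pairs of nodes, equal or not.

Expressions can be evaluated in time polynomial in the graph and the expression (Libkin, Martens, and Vrgoč 2016). Hence consistency can be tested in polynomial time.

### 2.1 Types of preferences and of orders

We use the six preorders on subsets $H,H'\subseteq G$ considered by Pardal et al. (2024). A *prioritization* is a partition $(P_1,\dots,P_\ell)$ of the facts of $G$.

1. *Inclusion* ($\subseteq$).
2. *Prioritized inclusion* ($\subseteq_P$): either $H=H'$, or $H\cap P_i\subsetneq H'\cap P_i$ at the first level $i$ where they differ.
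3. *Cardinality* ($\le$): $|H|\le|H'|$.
4. *Prioritized cardinality* ($\le_P$): the vector $(|H\cap P_i|)_i$ is lexicographically at most $(|H'\cap P_i|)_i$.
5. *Weights* ($\le_w$): the total weight of the labels of the facts of $H$ is at most that of $H'$. Here $w$ is a fixed polynomial-time computable function from $A$ to the positive integers.
6. *Multiset* ($\preccurlyeq_{\mathcal M}$): fix a partial order $\sqsubseteq$ on $A$. The *profile* $H^{\mathcal M}$ maps each label to the number of facts of $H$ carrying it. We require $H^{\mathcal M}(x)<H'^{\mathcal M}(x)$ for every label $x$ that is $\sqsubseteq$-maximal among those on which the two profiles differ.

Since profiles have finite support, the last condition is the usual multiset ordering (Dershowitz and Manna 1979): every loss is compensated by a gain at a strictly higher label.

**Definition 2 (Repairs).** A *$\preccurlyeq$-repair* of $G$ is a consistent $H\subseteq G$ such that no consistent $H'\subseteq G$ satisfies $H\prec H'$. Here $\prec$ is the strict part of $\preccurlyeq$.

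**Definition 3 (Types of orders).** The order $(A,\sqsubseteq)$ has

- *type I* if $A$ is finite;
- *type II* if $A$ is infinite and becomes a chain after deleting finitely many labels;
- *type III* otherwise.

**Example 1.** Let the data values be integer timestamps, with later ones preferred. This order has type II, wherever the edge labels and finitely many null markers are placed. If the clocks are imprecise, and we only put $s\sqsubset t$ when $s+1<t$, the order has type III.

### 2.2 Computational problems

> **Problem:** $\mathrm{CQA}_\preccurlyeq(R,q)$
>
> **Input:** A data-graph $G$, nodes $v,v'$, and a prioritization if $\preccurlyeq$ needs one.
>
> **Output:** Does $(v,v')\in[\![q]\!]_H$ hold for every $\preccurlyeq$-repair $H$ of $G$?

We study data complexity. Thus CQA is *complete* for a class if $\mathrm{CQA}_\preccurlyeq(R,q)$ belongs to it for all permitted $R$ and $q$, and is hard for some $R$ and $q$ under polynomial-time many-one reductions. For $\le_w$, hardness refers to a suitable fixed $w$. For the first five criteria, $\Sigma_n$ is the set of binary strings.

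**Presentation of the order.** For the multiset criterion, $(A,\sqsubseteq)$ is fixed and arbitrary. An instance names its data values, other than the constants of $R$ and $q$, by local identifiers, and it lists the restriction of $\sqsubseteq$ to its labels. Only instances arising in this way from $(A,\sqsubseteq)$ are considered. The complexity then depends on the order alone, and not on how its elements are spelled.

Pardal et al. allow the order to be part of the input, but by default they fix an encoding of labels under which $\sqsubseteq$ is decidable in polynomial time. Under that convention our upper bounds and our results for type I are unchanged. The lower bounds for type II (resp. III) hold provided that $n$ distinct data values (resp. $n$ disjoint incomparable pairs of data values) can be listed in time polynomial in $n$.

**Complexity classes.** The class $\Delta_2^p$ is polynomial time with an NP oracle. Its subclass $\Delta_2^p[\log n]$ allows logarithmically many oracle calls or, equivalently, polynomially many non-adaptive calls (Buss and Hay 1991). We reduce from three problems.

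- **MIS**, hard for $\Delta_2^p[\log n]$ (Lopatenko and Bertossi 2007): does the vertex $u_0$ belong to every maximum independent set of the graph $\Gamma$?
- **LEX**, hard for $\Delta_2^p$ (Krentel 1988): does a CNF over $x_1,\dots,x_n$ have a lexicographically greatest model in which $x_n$ is true?
- **QBF**, hard for $\Pi_2^p$ (Wrathall 1976): is $\forall X\exists Y\phi$ true, where $X=\{x_1,\dots,x_r\}$ and $\phi$ is a 3CNF?

In LEX we may assume that the formula is satisfiable: introduce a leading variable $x_0$, add $\neg x_0$ to each clause, and add the clauses $x_0\vee\neg x_i$. We also assume that $r\ge1$, that $\Gamma$ has an edge, that every formula has a clause, and that no clause is empty or tautological.

## 3 Structure of preferred repairs

Under every criterion, $H\subsetneq H'$ implies $H\prec H'$ (Pardal et al. 2024, proof of Lemma 6). This gives the following observation, which we use in all our reductions.

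**Observation 4.** The $\preccurlyeq$-repairs are the $\preccurlyeq$-maximal elements among the $\subseteq$-repairs.

Call a criterion *almost linear* if it is $\le$, $\le_w$, $\le_P$, or $\preccurlyeq_{\mathcal M}$ for an order of type I or II. For such a criterion we give each $H\subseteq G$ a *score* $(c(H),W(H))$, where $c(H)$ is a vector and $W(H)$ is an integer. Both are sums over the facts of $H$. Let $N=|G|$.

- For $\le$ and $\le_w$, the vector is empty and $W$ is the cardinality or the weight.
- For $\le_P$, the vector is empty and a fact in $P_i$ contributes $(N+1)^{\ell-i}$ to $W$.
- For $\preccurlyeq_{\mathcal M}$, let $F$ be a smallest set of labels of $G$ such that the other labels of $G$ form a chain. Its size is bounded by a constant, so it can be found in polynomial time. The vector $c(H)$ is the restriction of $H^{\mathcal M}$ to $F$. A fact carrying the $j$-th lowest label of the chain contributes $(N+1)^j$ to $W$, and other facts contribute $0$.

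There are polynomially many possible vectors, and $W$ has polynomially many bits. Two subsets can be compared in polynomial time from their scores; in the multiset case the score determines the profile. Moreover,

$$\text{if } c(H)=c(H'),\text{ then } H\preccurlyeq H'\iff W(H)\le W(H').\tag{1}$$

For each vector $c$ attained by a consistent subset, let $W_c$ be the largest value of $W$ among the consistent subsets with that vector. We call $(c,W_c)$ a *candidate*.

**Lemma 5.** For an almost linear criterion, a consistent subset is a repair if and only if its score is a $\preccurlyeq$-maximal candidate.

*Proof.* For each candidate choose a consistent $H_c$ with that score. By (1), every consistent $H$ satisfies $H\preccurlyeq H_{c(H)}$, strictly unless $W(H)=W_{c(H)}$. So the score of a repair is a candidate, and it must be a maximal one. Conversely, if $H\prec H'$ for a consistent $H'$, then $H\prec H_{c(H')}$, so the score of $H$ is not a maximal candidate. ∎

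Orders of type III contain the following configuration in every size.

**Definition 6 (Ladders).** A *ladder of length $n$* is a sequence of distinct data values $a_1,b_1,\dots,a_n,b_n,z$ such that, for each $i$, both $a_i$ and $b_i$ are maximal in $\{a_j,b_j:j\ge i\}\cup\{z\}$.

**Lemma 7.** Suppose that the profiles of $H$ and $H'$ agree outside a ladder, and have the same sum on $\{a_i,b_i\}$ for every $i$. Then $H\prec_{\mathcal M}H'$ if and only if they agree on every $a_i$ and $H^{\mathcal M}(z)<H'^{\mathcal M}(z)$.

*Proof.* If they agree on every $a_i$, they can differ only at $z$, and the claim is immediate. Otherwise let $i$ be least such that they differ at $a_i$. They then differ at $b_i$ in the opposite direction. Both labels are maximal among those where the profiles differ, so $H$ and $H'$ are incomparable. ∎

**Lemma 8.** Fix a finite set $B$ of labels containing $\Sigma_e$. For an order of type II (resp. III), a chain of $n$ data values (resp. a ladder of length $n$) disjoint from $B$ can be produced in time polynomial in $n$, together with the order on these values and $B$.

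*Proof.* For type II, take an infinite sequence of distinct, pairwise comparable values outside $B$. For type III, the complement of every finite set contains an incomparable pair, so there is an infinite sequence of disjoint incomparable pairs outside $B$.

In both cases, colour each pair of indices $i<j$ by the order relations among the members of the $i$-th item, the members of the $j$-th item, and $B$. There are finitely many colours, so Ramsey's theorem gives an infinite monochromatic subsequence. The order on $B$ and any initial part of this subsequence can be written down from one fixed finite table. This settles type II.

For type III, take the values of the first $2n+2$ pairs and repeat the following step until none remains. If the remaining set has a greatest element, discard it. Otherwise it has two maximal elements; remove them and output them as the next pair.

The discarded values form a chain, so they include at most one member of each original pair. Hence at least $n+1$ pairs are output. The first $n$ of them, followed by a member $z$ of the next, form a ladder. ∎

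Under the fixed-encoding convention, the listing assumption of Section 2.2 replaces Ramsey's theorem. One lists constantly many extra items and drops those that meet $B$ or, for type II, the finitely many labels outside the chain.

## 4 Complexity of CQA

| Criterion | (A) All data-graphs | (B) Treewidth $\le t$ | (C) Treewidth $\le t$, comparison-free $R$ and $q$ |
|---|---|---|---|
| $\subseteq$, $\subseteq_P$ | $\Pi_2^p$-c | $\Pi_2^p$-c | PTIME |
| $\le$ | $\Delta_2^p[\log n]$-c | $\Delta_2^p[\log n]$-c | PTIME |
| $\le_w$, $\le_P$ | $\Delta_2^p$-c | $\Delta_2^p$-c | PTIME |
| $\preccurlyeq_{\mathcal M}$, type I | $\Delta_2^p[\log n]$-c | PTIME | PTIME |
| $\preccurlyeq_{\mathcal M}$, type II | $\Delta_2^p$-c | $\Delta_2^p$-c | PTIME |
| $\preccurlyeq_{\mathcal M}$, type III | $\Pi_2^p$-c | $\Pi_2^p$-c | $\Pi_2^p$-c |

*Table 1: Data complexity of CQA for GXPath constraints and queries, where "-c" means complete. Each multiset row applies to every order of that type.*

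From now on $\downarrow$ denotes an arbitrary fixed edge label, and $\uparrow$ its inverse. No reduction uses any other edge label.

**Theorem 9 (Main theorem).** Under the conventions of Section 2.2, Table 1 gives the complexity of CQA for every fixed $t\ge1$ and every partial order of the labels. Moreover:

1. The lower bounds in column (A) hold for $R=\{\downarrow\downarrow\}$ and $q=\varepsilon$.
2. The lower bounds in columns (B) and (C) hold on trees of pathwidth one, for positive $R$ and $q$.
3. The lower bounds in column (A) also hold on planar data-graphs, for positive comparison-free $R$ and $q$. For type I this item assumes $|\Sigma_n|\ge9$.

The first three entries of column (A), without the restrictions of items 1 and 3, are due to Pardal et al. (2024). As they observe, a path constraint $\alpha$ is equivalent to the node constraint $\neg\langle\overline\alpha\rangle$. So the table also holds when only node constraints are allowed.

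A minor-closed class of graphs either has bounded treewidth or contains all planar graphs (Robertson and Seymour 1986). Theorem 9 therefore has the following consequence.

**Corollary 10.** Restrict the input to a minor-closed class containing all trees, and assume $|\Sigma_n|\ge9$. If the class has bounded treewidth, columns (B) and (C) give the complexity of CQA. Otherwise column (A) gives it, with or without comparisons.

### 4.1 Upper bounds / Membership

Membership in $\Pi_2^p$ for $\subseteq$, $\subseteq_P$ and $\preccurlyeq_{\mathcal M}$, in $\Delta_2^p$ for $\le_w$ and $\le_P$, and in $\Delta_2^p[\log n]$ for $\le$ is proved by Pardal et al. (2024, Theorem 17). We improve the multiset bound for the first two types.

**Theorem 11.** $\mathrm{CQA}_{\preccurlyeq_{\mathcal M}}$ is in $\Delta_2^p[\log n]$ for orders of type I and in $\Delta_2^p$ for orders of type II, even if $R$ and $q$ are part of the input.

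*Proof.* For type I there are at most $(|G|+1)^{|A|}$ profiles. For each of them, ask the oracle whether some consistent subset has that profile, and whether some consistent subset with that profile falsifies the query. These calls are non-adaptive. Accept if no maximal attained profile receives a positive answer to the second question.

For type II, compute every candidate by binary search with the oracle, and select the maximal ones. Then ask whether some consistent subset with one of these scores falsifies the query. By Lemma 5, the instance is positive exactly when the answer is no. ∎

For bounded treewidth we use the translation of monadic second-order logic (MSO) into tree automata, in the following form.

**Lemma 12** (Courcelle 1990; Arnborg, Lagergren, and Seese 1991; Bodlaender 1996)**.** Fix a finite relational signature and a bound on treewidth. From a structure within this bound one can compute, in polynomial time, a binary tree over a fixed finite alphabet in which the elements of the structure are distinct tree nodes. For each MSO formula $\theta(Z)$ there is a deterministic bottom-up finite automaton, independent of the structure, that accepts this tree with a set $Z$ of elements marked if and only if $\theta(Z)$ holds.

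**Theorem 13.** Fix $t$, $R$ and $q$. Suppose that $R$ and $q$ are comparison-free, or that $\Sigma_n$ is finite. On data-graphs of treewidth at most $t$, $\mathrm{CQA}_\preccurlyeq(R,q)$ is in PTIME for $\subseteq$, $\subseteq_P$ and every almost linear criterion.

*Proof.* If $\Sigma_n$ is finite, replace $\langle\alpha=\beta\rangle$ by $\bigvee_c(\langle\alpha[c^=]\rangle\wedge\langle\beta[c^=]\rangle)$. Treat $\langle\alpha\ne\beta\rangle$ in the same way, with $c^{\ne}$ in the second conjunct. We may thus assume that there are no comparisons.

View $G$ as a structure whose elements are its facts. It has source and target relations, and unary predicates for the nodes, the edge labels, the constants of $R$ and $q$, and the two query nodes. Its treewidth is at most $t+1$.

By induction on expressions, the semantics of a comparison-free expression within a set $Z$ of facts is MSO-definable. The Kleene star uses a set quantifier, and all other operators are first-order. Lemma 12 and a product construction now give a tree and an automaton with a fixed state set $Q$. The state at the root tells whether the marked set is a consistent data-graph, and whether it satisfies the query. Let $F_x$ be the set of facts in the subtree rooted at $x$.

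*Almost linear criteria.* For every tree node $x$, state $s$ and vector $c$, compute the largest value of $W$ over the subsets of $F_x$ that have vector $c$ and lead to state $s$ at $x$. Scores are additive, so these tables can be filled bottom-up in polynomial time. The table at the root gives all candidates, and tells which of them are attained by a consistent subset falsifying the query. Lemma 5 then gives the answer.

*Prioritized inclusion.* Inclusion is the case $\ell=1$. For sets of facts $Z$ and $Z'$, put $\delta(Z,Z')=0$ if $Z=Z'$. Otherwise let $i$ be the first level at which they differ, and put

$$\delta(Z,Z')=\begin{cases}\ell+1-i&\text{if }Z\cap P_i\subsetneq Z'\cap P_i,\\-(\ell+1-i)&\text{otherwise.}\end{cases}$$

Then $Z'$ is strictly preferred to $Z$ exactly when $\delta(Z,Z')>0$.

Let $d\oplus e$ be whichever of $d$ and $e$ has the larger absolute value, and $\min(d,e)$ if the absolute values are equal. If $Z_1\cup Z_1'$ is disjoint from $Z_2\cup Z_2'$, then

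$$\delta(Z_1\cup Z_2,\;Z_1'\cup Z_2')=\delta(Z_1,Z_1')\oplus\delta(Z_2,Z_2').\tag{2}$$

Indeed, the earlier level of disagreement decides. If both parts first disagree at the same level, inclusion must hold in both.

The operation $\oplus$ is commutative and non-decreasing in each argument. For $e>0$, the map $d\mapsto d\oplus e$ is constantly $e$ on $(-e,e]$ and is the identity elsewhere. For $e\le0$, it is constantly $e$ on $[e,-e]$ and is the identity elsewhere.

The *signature* of $Z\subseteq F_x$ consists of the state to which $Z$ leads at $x$, together with the partial function

$$f_Z(s)=\max\{\delta(Z,Z') : Z'\subseteq F_x\text{ leads to state } s\text{ at }x\}.$$

There are at most $|Q|(2\ell+2)^{|Q|}$ signatures, which is polynomial in $|G|$.

Let $Z_1$ and $Z_2$ be the restrictions of $Z$ to the subtrees of the children of $x$. By (2) and monotonicity, $f_Z(s)$ is the maximum of

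$$f_{Z_1}(s_1)\oplus f_{Z_2}(s_2)\oplus\delta(Z\cap\{x\},Z_0')$$

over all states $s_1,s_2$ in the respective domains and all $Z_0'\subseteq F_x\cap\{x\}$ for which the transition at $x$ yields $s$. Terms for missing children are omitted.

So the signature of $Z$ is determined by those of $Z_1$ and $Z_2$ and by whether $x\in Z$. We can therefore compute the set of all attained signatures bottom-up in polynomial time.

At the root, $Z$ is a repair exactly when its state indicates consistency and no consistent state $s$ has $f_Z(s)>0$. We accept if every attained signature of this kind indicates that the query holds. ∎

Storing a partial solution together with its possible improvements is a standard technique for minimality on tree decompositions (Jakl, Pichler, and Woltran 2009). With unboundedly many levels, it is the monotonicity of $\oplus$ that lets us keep a single number per state.

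### 4.2 Lower bounds

Lower bounds for $\subseteq$ carry over to $\subseteq_P$ by using one level. *Querying a node* $v$ means using $q=\varepsilon$ with the pair $(v,v)$; this asks whether $v$ belongs to every repair.

All our $\Delta_2^p$ bounds come from one argument, which we isolate first.

**Definition 14 (Encodings).** An *encoding* of a satisfiable CNF $\phi$ under $R$ is a data-graph over $\downarrow$ with a *marker* node $m_\lambda$ for each literal $\lambda$. We require the following, also after any markers are given fresh data values.

- Each $\subseteq$-repair contains exactly one of $m_x$ and $m_{\neg x}$ for every variable $x$. The assignments obtained in this way are exactly the models of $\phi$.
- All $\subseteq$-repairs have the same number of nodes, the same number of edges, and the same number of occurrences of each constant of $R$.

**Lemma 15.** Suppose that encodings under a fixed $R$ can be built in polynomial time. Then, on the graphs underlying these encodings, $\mathrm{CQA}_\preccurlyeq(R,\varepsilon)$ is $\Delta_2^p$-hard for $\le_P$, for $\le_w$, and for every order of type II.

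*Proof.* We reduce from LEX and query $m_{x_n}$. It suffices to ensure that, of two $\subseteq$-repairs with different assignments, the one with the lexicographically greater assignment is strictly preferred.

For $\le_P$, put $P_i=\{m_{x_i}\}$ for $i\le n$, and place all other facts in $P_{n+1}$.

For $\le_w$, let the string $1^j$ have weight $1+2^j$ for $j\ge1$, and let every other label have weight $1$. Give $m_{x_i}$ the value $1^{n+1-i}$. Choose all other values, including the constants, to begin with $0$. The weight of a $\subseteq$-repair is then a common term plus the sum of $2^{n+1-i}$ over its true variables $x_i$.

For type II, use Lemma 8 to draw all non-constant values from a chain. Reserve its top $n$ elements $e_1\sqsupset\dots\sqsupset e_n$ for $m_{x_1},\dots,m_{x_n}$. Suppose that two assignments first differ at $x_i$. The corresponding profiles agree on $\downarrow$, on the constants and on $e_1,\dots,e_{i-1}$. So $e_i$ is the greatest label on which they differ, and it favours the repair in which $x_i$ is true. ∎

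#### A single constraint

The reductions of Abriola et al. (2023a) and Pardal et al. (2024) use missing edges to create conflicts, and cycles to make groups of nodes survive together. Each mechanism has its own edge label and constraint. We obtain both from $\downarrow\downarrow$.

A *selection instance* consists of

- a finite set $U$, split into *parts* by a surjection $\pi:U\to I$;
- a permutation $\sigma$ of $I$;
- a reflexive and symmetric *compatibility* relation $\sim$ on $U$, under which distinct elements of the same part are incompatible.

A *selection* is a non-empty set $K\subseteq U$ of pairwise compatible elements with $\sigma(\pi(K))=\pi(K)$. Thus, for each cycle of $\sigma$, a selection picks either one element from every part on that cycle or no element from any of them.

From a selection instance we build a graph with eight layers indexed by $\mathbb Z_8$. Layer $p$ is $U\times\{p\}$ for $p\in\{0,4\}$, is $I\times\{p\}$ for $p\in\{2,6\}$, and is a single node for odd $p$.

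Let $T=\{1,2,4,5\}\subseteq\mathbb Z_8$. Edges go from layer $p$ to layer $p'$ only if $p'-p\in T$. All such edges are present, except on the following five pairs of layers.

| Edge | Present if and only if |
|---|---|
| $(u,0)\to(u',4)$ | $u=u'$ |
| $(u,4)\to(u',0)$ | $u\sim u'$ |
| $(u,0)\to(i,2)$ | $i=\sigma(\pi(u))$ |
| $(i,2)\to(j,6)$ | $i=j$ |
| $(u,4)\to(j,6)$ | $j=\pi(u)$ |

For a selection $K$, let $S_K$ consist of $K\times\{0,4\}$, $\pi(K)\times\{2,6\}$ and the four odd layers.

**Lemma 16.** A non-empty set $S$ of nodes induces a graph satisfying $\downarrow\downarrow$ if and only if $S=S_K$ for some selection $K$.

*Proof.* We have $T+T=\mathbb Z_8$. The only ways to write $0$, $4$ and $2$ as sums of two elements of $T$ are

$$0=4+4,\qquad 4=2+2,\qquad 2=1+1=5+5.$$

$\Rightarrow$) Every ordered pair of nodes of $S$ is joined by a walk of length two with its midpoint in $S$. Suppose that $S$ meets layer $p$. The three identities show in turn that it meets layer $p+4$, layer $p+2$, and one of the layers $p+1$ and $p+5$. By the first identity again, it meets layer $p+1$ in either case. Hence $S$ meets all layers.

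Let $K_0,K_4\subseteq U$ and $I_2,I_6\subseteq I$ describe the intersections of $S$ with the even layers. We examine five kinds of pairs in $S$.

- The midpoint of $((u,0),(u',0))$ must be $(u,4)$. So $K_0\subseteq K_4$, and the elements of $K_0$ are pairwise compatible.
- The midpoint of $((u,4),(u,4))$ must be $(u,0)$. So $K_4=K_0$. Call this set $K$.
- The midpoint of $((u,0),(u,4))$ lies in layer 2. So $\sigma(\pi(K))\subseteq I_2$.
- The midpoint of $((i,2),(i,2))$ must be $(i,6)$. So $I_2\subseteq I_6$.
- The midpoint of $((i,2),(j,6))$ lies in layer 4. So $I_6\subseteq\pi(K)$.

Since $\sigma$ is a permutation of a finite set, the last three inclusions are equalities. Thus $K$ is a selection and $S=S_K$.

$\Leftarrow$) The map $\pi$ is injective on $K$, and $\sigma$ permutes $\pi(K)$. So within $S_K$ the pairs of layers $(0,4)$, $(0,2)$, $(2,6)$ and $(4,6)$ carry perfect matchings. Every other pair of layers with difference in $T$ carries all possible edges.

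A route $p\to p'\to p''$ with both differences in $T$ therefore joins every node of layer $p$ to every node of layer $p''$, unless both steps are matchings. That happens only for $(p,p'')=(0,6)$, where we use the route $0\to1\to6$ instead. Since $T+T=\mathbb Z_8$, all pairs are covered. ∎

The constraint is positive, so $\subseteq$-repairs are induced subgraphs. If a selection exists, they are therefore the graphs induced by $S_K$ for the inclusion-maximal selections $K$. For $|K|=k$, this graph has $4k+4$ nodes and $4k^2+20k+8$ edges. Each of its nodes in layers 0 and 4 is incident with $2k+6$ edges.

**Theorem 17.** Every lower bound in column (A) holds for $R=\{\downarrow\downarrow\}$ and $q=\varepsilon$.

*Proof.* All nodes carry the same data value unless stated otherwise.

*Cardinality and type I.* Given an instance $(\Gamma,u_0)$ of MIS, let each vertex form its own part, and let $\sigma$ be the identity. Two vertices are compatible when they are not adjacent. The selections are the non-empty independent sets. The numbers of nodes and edges both increase strictly with $k$. So, under $\le$ and under any multiset order, the repairs correspond to the maximum independent sets. Query $(u_0,0)$.

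For the other cases we turn a CNF into parts. Each variable $x$ gives a part $\{x,\neg x\}$, and each clause $C$ gives a part $\{(C,\lambda):\lambda\in C\}$. Elements of different parts are compatible unless their literals are complementary. Put $m_\lambda=(\lambda,0)$.

*Weights, prioritized cardinality and type II.* Let $\sigma$ be a single cycle. A selection is then a model together with a choice of one true literal in each clause, and all selections have size $|I|$. This is an encoding, so Lemma 15 applies.

*Inclusion.* Given $\forall X\exists Y\phi$, add a part $\{\star\}$ whose element is compatible with all others. Let $\sigma$ have two cycles, one through the parts of the variables in $X$ and one through all remaining parts. The selections omitting $\star$ are exactly the assignments of $X$. Such a selection is maximal if and only if it does not extend to a model of $\phi$. Hence $(\star,0)$ belongs to every repair if and only if the formula is true.

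*Type III.* Given $\forall X\exists Y\phi$, add the literal $\neg g$ to every clause, where $g$ is a new variable. Let $\sigma$ be a single cycle, and put $k=|I|$. Take a ladder of length $r$ from Lemma 8. Give $m_{x_i}$ the value $a_i$, give $m_{\neg x_i}$ the value $b_i$, and give all other nodes the value $z$.

We want repairs in which $g$ is true to have one more node. The number of edges must not change, because $\downarrow$ may lie anywhere in the order. To achieve this we add copies of nodes, with an edge between two copies exactly when there is one between their originals. A set of nodes then induces a consistent graph if and only if its set of originals does. So the $\subseteq$-repairs are as before, enlarged by all copies of their nodes.

Suppose that we add $s$ copies of $(u,0)$ and $s'$ copies of $(u,4)$. These two nodes are joined in both directions. A repair selecting $u$ therefore gains $s+s'$ nodes and

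$$(2k+6)(s+s')+2ss'$$

edges. Use $(s,s')=(k+5,0)$ for $u=g$, and $(s,s')=(k+3,1)$ for $u=\neg g$. Give all copies the value $z$. Both choices add $(2k+6)(k+5)$ edges, and the first adds one more node than the second.

By Lemma 7, two $\subseteq$-repairs satisfy $H\prec_{\mathcal M}H'$ exactly when they agree on $X$, and $g$ is false in $H$ and true in $H'$. Every assignment of $X$ occurs with $g$ false. It occurs with $g$ true if and only if it extends to a model of $\phi$. Hence $m_g$ belongs to every $\preccurlyeq_{\mathcal M}$-repair if and only if the formula is true. ∎

#### Trees

Fix eight constants: $\mathsf{first},\mathsf{var},\mathsf{cl},\mathsf{last}$, and four more, $\mathsf{pos},\mathsf{neg},\mathsf{nil},\mathsf{hor}$, which label nodes only in the Appendix.

A *comb* consists of a directed path, called its *spine*, with *leaves* attached.

- The spine starts at a $\mathsf{first}$-node and ends at a $\mathsf{last}$-node. Its inner nodes have values in $\{\mathsf{var},\mathsf{cl},\mathsf{last}\}$.
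- Each leaf has a value other than the eight constants. It is joined to the spine by exactly one edge, and it may have a loop.
- A leaf is *positive* if that edge points to it, and *negative* otherwise. The positive and the negative leaves of a spine node form its two *sides*.

Combs are trees of pathwidth one.

Let $sp=\mathsf{first}^=\vee\mathsf{var}^=\vee\mathsf{cl}^=\vee\mathsf{last}^=$, and let $lf$ be the conjunction of $c^{\ne}$ over the eight constants. Define

$$\begin{aligned}
\mathit{next}&=[sp]\downarrow[sp], & \mathit{enter}&=[sp]\cup[lf](\downarrow\cup\uparrow)[sp],\\
\mathit{prev}&=[sp]\uparrow[sp], & \mathit{leave}&=[sp]\cup[sp](\downarrow\cup\uparrow)[lf].
\end{aligned}$$

Our constraints are

$$\begin{aligned}
\alpha_{side}&=\mathit{enter}\,\cup\,\mathit{leave}\,\cup\,\mathit{enter}\,(\mathit{next}^+\cup\mathit{prev}^+)\,\mathit{leave}\,\cup\,{\uparrow}[sp]{\downarrow}\,\cup\,{\downarrow}[sp]{\uparrow},\\
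\psi_{spine}&=\langle\mathit{enter}\;\mathit{prev}^*[\mathsf{first}^=]\rangle\wedge\langle\mathit{enter}\;\mathit{next}^*[\mathsf{last}^=]\rangle,\\
\psi_{sat}&=\mathsf{cl}^{\ne}\vee\big\langle\,{\downarrow}[lf]\;=\;\mathit{prev}^*[\mathsf{var}^=](\downarrow\cup\uparrow)[lf]\,\big\rangle.
\end{aligned}$$

Put $R_0=\{\alpha_{side},\psi_{spine}\}$ and $R_1=R_0\cup\{\psi_{sat}\}$. Both sets are positive, and $R_0$ is comparison-free.

**Lemma 18.** A non-empty subset $H$ of a comb satisfies $R_0$ if and only if

1. its spine nodes and spine edges form an initial segment of the spine ending at a $\mathsf{last}$-node;
2. each of its leaves keeps its edge to the spine; and
3. none of its spine nodes has leaves on both sides.

*Proof.* The first two conditions together say that $\psi_{spine}$ holds at every node. Assume that they hold.

The third term of $\alpha_{side}$ covers exactly the pairs located at different spine positions. At a single position, the first two terms cover the pairs that involve the spine node. The last two terms cover the pairs of positive leaves and the pairs of negative leaves, respectively. No term covers a positive and a negative leaf of the same spine node. Thus $\alpha_{side}$ holds at all pairs exactly when the third condition holds. ∎

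**Theorem 19.** On combs, $\mathrm{CQA}_\preccurlyeq(R_1,\varepsilon)$ is $\Pi_2^p$-hard for $\subseteq$ and $\Delta_2^p[\log n]$-hard for $\le$. It is $\Delta_2^p$-hard for $\le_P$, for $\le_w$, and for every order of type II.

*Proof.* Given a CNF $\phi$, take a value $d_C$ for each clause $C$ and a further value $z$, all distinct. The spine consists of a $\mathsf{first}$-node, a $\mathsf{var}$-node for each variable, a $\mathsf{cl}$-node for each clause, and a $\mathsf{last}$-node, in this order.

The node of a clause $C$ has one positive leaf, with value $d_C$. The positive and negative sides of the node of a variable $x$ represent the literals $x$ and $\neg x$. The side of a literal $\lambda$ contains the marker $m_\lambda$, with value $z$. It also contains one leaf for each clause $C$, with value $d_C$ if $\lambda\in C$ and $z$ otherwise.

Consider a subset satisfying $R_0$. The expression $\psi_{sat}$ holds at the node of $C$ exactly when that node keeps its leaf and some literal of $C$ keeps its leaf of value $d_C$. Consistency is preserved if we complete a side that is already in use, or add one side to a $\mathsf{var}$-node without leaves.

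So, if $\phi$ is satisfiable, the $\subseteq$-repairs consist of the whole spine, the clause leaves, and the sides of the true literals of a model. All these sides have the same size, so the comb is an encoding. Lemma 15 gives the $\Delta_2^p$ bounds.

For $\le$, reduce from MIS. Use the clauses $\neg x_u\vee\neg x_{u'}$ for the edges $uu'$ of $\Gamma$, and put a loop on each marker $m_{x_u}$. Loops on leaves do not affect consistency. The size of a $\subseteq$-repair is now a common term plus its number of true variables. Query $m_{x_{u_0}}$.

For $\subseteq$, reduce from QBF. Place the variables of $X$ before those of $Y$, and insert an extra $\mathsf{last}$-node between the two groups. A repair omitting the final spine node consists of the shorter initial segment and one full side for each variable of $X$. Such a subset is a repair exactly when its assignment does not extend to a model of $\phi$. Query the final spine node. ∎

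For type III no comparisons are needed, because the preference itself can enforce equations between distant parts of the tree. The argument is in the spirit of the hardness of comparing semilinear sets (Huynh 1982).

**Theorem 20.** For every order of type III, $\mathrm{CQA}_{\preccurlyeq_{\mathcal M}}(R_0,q)$ is $\Pi_2^p$-hard on combs, where $q=\mathit{next}^*[\langle{\downarrow}[lf]\rangle]\,\mathit{next}^*$.

*Proof.* Given $\forall X\exists Y\phi$, introduce the following unknowns over $\{0,1\}$: $u_1,\dots,u_r$, a flag $g$, an unknown $t_\lambda$ for each literal $\lambda$, and unknowns $s_C,s_C'$ for each clause $C$. Let $L_1,\dots,L_J$ list the linear forms

$$\begin{array}{ll}
t_x+t_{\neg x}-g & \text{for } x\in X\cup Y,\\[2pt]
\sum_{\lambda\in C}t_\lambda-s_C-s_C'-g & \text{for each clause } C,\\[2pt]
u_i+t_{x_i}-t_{\neg x_i} & \text{for } 1\le i\le r.
\end{array}$$

By Lemma 8, take a ladder of length $J$ that avoids the constants. Build a comb whose inner spine nodes are one $\mathsf{var}$-node per unknown, in the order listed above. Attach leaves as follows.

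- If an unknown has coefficient $+1$ in $L_j$, give its node a positive leaf with value $a_j$ and a negative leaf with value $b_j$.
- If it has coefficient $-1$, do the same with $a_j$ and $b_j$ exchanged.
- Give the node of $g$ an extra positive leaf with value $z$, and put a loop on one of its negative leaves.

Every unknown occurs in some form, so both of its sides are non-empty. By Lemma 18, the $\subseteq$-repairs are the graphs $H_\beta$, where $\beta$ ranges over all assignments of the unknowns. The graph $H_\beta$ keeps the whole spine, the positive sides of the unknowns set to $1$, and the negative sides of the others.

All $H_\beta$ have the same number of edges, since the loop balances the edge to the extra leaf. They also have the same number of occurrences of each constant, and the same total on each $\{a_j,b_j\}$. The value $a_j$ occurs $L_j(\beta)+n_j$ times, where $n_j$ is the number of negative coefficients of $L_j$. The value $z$ occurs $\beta(g)$ times. Lemma 7 gives

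$$H_\beta\prec_{\mathcal M}H_{\beta'}\iff \beta(g)=0,\ \beta'(g)=1,\text{ and }L_j(\beta)=L_j(\beta')\text{ for all }j.\tag{3}$$

Evaluate $q$ from the node of $g$ to the final spine node. It fails in $H_\beta$ exactly when all unknowns other than $u_1,\dots,u_r$ are $0$. For $\xi\in\{0,1\}^r$, let $\beta_\xi$ be the assignment of this kind with $u_i=\xi_i$. On $\beta_\xi$ the three families of forms take the values $0$, $0$ and $\xi_i$.

We claim that some $\beta'$ with $\beta'(g)=1$ gives the forms these same values if and only if $\xi$ extends to a model of $\phi$.

$\Rightarrow$) By the first family, the unknowns $t_\lambda$ describe a truth assignment $\nu$. By the second, every clause has a true literal. If $\nu(x_i)=1$, the third family gives $\xi_i=\beta'(u_i)+1$, so $\xi_i=1$. If $\nu(x_i)=0$, it gives $\xi_i=\beta'(u_i)-1$, so $\xi_i=0$. Thus $\nu$ extends $\xi$.

$\Leftarrow$) Set the unknowns $t_\lambda$ according to the model, and put $u_i=1-\xi_i$. Each clause has between one and three true literals, so we can choose $s_C+s_C'$ to be that number minus one.

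By (3) and the claim, $H_{\beta_\xi}$ is a $\preccurlyeq_{\mathcal M}$-repair exactly when $\xi$ has no extension to a model. So the query holds in every repair if and only if $\forall X\exists Y\phi$ is true. ∎

Finally, a grid can replace the data comparison in $\psi_{sat}$. The construction is in the Appendix.

**Theorem 21.** Every lower bound in column (A) holds on planar data-graphs for positive comparison-free $R$ and $q$, provided that $|\Sigma_n|\ge9$.

*Proof of Theorem 9.* The upper bounds are those recalled at the start of Section 4.1, together with Theorems 11 and 13. Item 1 is Theorem 17, item 2 follows from Theorems 19 and 20, and item 3 is Theorem 21. ∎

## 5 Conclusions and Future Work

When instances list the order among their labels, two properties of that order determine the complexity of multiset-preferred CQA: whether it is finite, and whether deleting finitely many labels leaves a chain. For all six criteria, the single constraint $\downarrow\downarrow$ already attains the complexity of full GXPath. On bounded treewidth and without data comparisons, only the multiset orders of type III remain hard.

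Several questions are left open. The exponent of our algorithm for prioritized inclusion depends on the treewidth, and we do not know whether the problem is fixed-parameter tractable. Theorem 19 compares values only for equality, so the fragment with inequality comparisons alone remains to be classified on trees. It would also be useful to classify individual weight functions, as we have done for orders, and to treat superset and symmetric-difference repairs.

## A Appendix

*Proof of Theorem 21.* Type III is covered by Theorem 20. For the other cases, take one of the combs built in Theorem 19, with spine $p_0,\dots,p_N$ and clauses $C_1,\dots,C_m$.

Add a *cell* $g_{ij}$ for all $1\le i\le m$ and $0\le j\le N$. The columns are the paths $p_j\to g_{1j}\to\dots\to g_{mj}$. The rows consist of the paths $g_{ij}\to h_{ij}\to g_{i,j-1}$ for $j\ge1$, where each $h_{ij}$ is a new node with value $\mathsf{hor}$. The result is a subdivided grid with pendant leaves, so it is planar.

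The cell $g_{ij}$ has value

- $\mathsf{pos}$ if $p_j$ is the node of $C_i$, or the node of a variable occurring positively in $C_i$;
- $\mathsf{neg}$ if $p_j$ is the node of a variable occurring negatively in $C_i$;
- $\mathsf{nil}$ otherwise.

Let $\mathit{cell}=\mathsf{pos}^=\vee\mathsf{neg}^=\vee\mathsf{nil}^=$, let $gr=\mathit{cell}\vee\mathsf{hor}^=$, and let $\mathit{climb}=([\mathit{cell}]{\uparrow})^*[\mathsf{var}^=]$. The set $R_2$ consists of the three positive comparison-free constraints

$$\alpha_{side}\,\cup\,[gr](\downarrow\cup\uparrow)^*\,\cup\,(\downarrow\cup\uparrow)^*[gr],\qquad\qquad gr\vee\psi_{spine},$$

$$\mathsf{cl}^{\ne}\vee\Big\langle({\downarrow}[\mathit{cell}])^*\,[\mathsf{pos}^=]\,({\downarrow}[\mathsf{hor}^=]{\downarrow})^*\,\big([\mathsf{pos}^=]\,\mathit{climb}\,{\downarrow}\;\cup\;[\mathsf{neg}^=]\,\mathit{climb}\,{\uparrow}\big)\,[lf]\Big\rangle.$$

From the node of $C_i$, the path in the third constraint descends to row $i$, which holds the only $\mathsf{pos}$-cell of that column. It then follows the row to a variable of $C_i$, climbs to the node of that variable, and ends at a leaf on the side of the corresponding literal.

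The witnesses for $\alpha_{side}$ and $\psi_{spine}$ at comb nodes never visit the added nodes. So if $H\models R_2$, the comb part of $H$ has two properties:

- it satisfies $R_0$;
- for every clause whose node it contains, it keeps a leaf on the side of some literal of that clause.

Conversely, take a non-empty subset of the comb with these two properties. Add all the new nodes, the edges among them, and the edges to them from the spine nodes present. The resulting graph is connected, and it satisfies $R_2$.

In each of our reductions such a non-empty subset exists. The maximal ones are exactly the $\subseteq$-repairs described in Theorem 19. Hence the $\subseteq$-repairs under $R_2$ are those repairs with the grid added.

The reduction for $\subseteq$ therefore applies unchanged. In the other reductions every repair contains the whole spine, so the grid adds the same facts to each of them, and these reductions also apply unchanged.

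For type I, use the reduction from MIS and give every leaf the value $z$. This does not change the $\subseteq$-repairs, because $R_2$ does not distinguish the values of leaves. Only nine data values are used. The profiles of the $\subseteq$-repairs now differ only at $\downarrow$, where the count is a common term plus the size of the independent set. So, whatever the order, the $\preccurlyeq_{\mathcal M}$-repairs correspond to the maximum independent sets. ∎
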